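\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\gm}{\mathsf{GaussMark}}
\newcommand{\gt}{\mathsf{GaussTrace}}
\DeclareMathOperator{\dv}{div}

\title{Gaussian Weight Noise Is an Unremovable and\\ Minimax-Optimal Structural Watermark}
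\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark planted in the weights of a language model can outlive the release of those weights. But whoever holds them can fine-tune, distill, paraphrase or change the decoder, and existing guarantees for detection from text cover only specified families of modifications. In this work, we prove that the simplest structural watermark, Gaussian noise added to the weights, withstands \emph{every} attack on \emph{every} architecture, provided the attacker is uncertain about the clean weights. Suppose this uncertainty is Gaussian with variance $\tau^2$ and the noise has variance $\sigma^2$. Take any notion of good text that cannot be met with probability above $\delta$ without the model. We show that there is a level-$\alpha$ detector against which an unbounded attacker holding the weights writes good, undetected text with probability at most
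$\Phi\big((\tau z_\alpha-\sigma z_\delta)/\sqrt{\sigma^2+\tau^2}\big)$, where $z_q=\Phi^{-1}(1-q)$.
We determine the exact worst-case probability, and show that in high dimension no other way of editing the weights by the same amount has a smaller one. The guarantee extends to all priors with Gaussian isoperimetry, to colluding users, and to attackers with private data. We also give two explicit detectors, one using gradients and one using a black-box judge of quality, whose query counts do not depend on the number of parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

Watermarking lets the provider of a Language Model (LM) recognize text that the model wrote. Most schemes act on the sampler \citep{kirchenbauer,kuditipudi,cgz}, so anyone who downloads the weights can switch them off. A watermark for an open-weight model has to be \emph{structural}, meaning that it is carried by the weights. We would like it to (a) have a guaranteed false positive rate, (b) change the model very little, and (c) remain detectable in any useful text derived from the model, whatever was done in between.

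The $\gm$ scheme of \citet{block} meets (a) provably and (b) empirically. It adds secret Gaussian noise to the weights, and detects by correlating the noise with the gradient of the log-likelihood of the text. Its authors suggest that structural watermarks may resist a wider range of corruptions than token-level ones, and they leave open which structural watermark is optimal. The evidence on (c) has been discouraging. Fine-tuning largely defeats the existing detectors \citep{gloaguen}, and an attacker with suitable oracles can remove any watermark \citep{sand}. The positive results for text restrict the attacker to changing last-layer biases \citep{cgmr} or to moving logits by a bounded amount \citep{shekhar}.

In this work, we place no restriction on what the attacker \emph{does}, and assume only that there is something it does not \emph{know}. Some assumption of this kind is needed, because an attacker who knows the clean weights can simply run them. Our starting point is that an attacker cannot tell which part of the released weights is knowledge and which part is noise. A text that draws on the first therefore draws on the second, in a fixed proportion. Roughly, a text that uses $K$ nats of the model's knowledge carries a watermark of $(\sigma/\tau)\sqrt{2K}$ standard deviations. Our contributions are as follows.

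\begin{itemize}
\item In Section~\ref{sec:analysis} we prove that Gaussian weight noise is unremovable for every model, quality criterion and attack (Theorem~\ref{thm:main}). We then prove that its guarantee is exactly minimax optimal among all structural watermarks as the dimension grows (Theorem~\ref{thm:converse}).
\item In Section~\ref{sec:collusion} we show that a correlation test of the same form as that of $\gm$ attains the same Gaussian exponent. It also handles non-Gaussian priors, collusion and private data (Theorem~\ref{thm:collusion}).
\item In Sections~\ref{sec:gradient} and~\ref{sec:tree} we analyze two explicit detectors. One runs in polynomial time when quality is a differentiable score (Theorem~\ref{thm:gradient}). The other needs only a yes/no judge of quality (Theorem~\ref{thm:tree}).
\end{itemize}

\section{Problem Setup and Prerequisites}\label{sec:setup}

We first recall watermarking as a hypothesis testing problem, and then say what it means to remove a watermark.

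\subsection{Structural Watermarks and Hypothesis Testing}

Let $\cY$ be a finite set of texts. A text $y$ may include its prompt, or consist of many prompts and responses. An LM with weights $\theta\in\R^d$ gives probability $p_\theta(y)>0$ to the responses in $y$ given the prompts.

A \emph{structural watermark} draws a key $\xi$ independently of $\theta$ and releases weights $w\in\R^d$ that are a measurable function of $(\theta,\xi)$. This covers watermarks embedded by training, whose randomness can be put in the key. The \emph{Gaussian watermark} is
\[
\xi\sim\cN(0,\sigma^2I),\qquad w=\theta+\xi .
\]

\begin{definition}
A \emph{detector} is a possibly randomized map $\rho(\theta,\xi,y)\in\{0,1\}$. It \emph{flags} $y$ when it outputs $1$. It has \emph{level} $\alpha$ if $\Pr(\rho(\theta,\xi,y)=1)\le\alpha$ for every fixed $\theta$ and $y$.
\end{definition}

This is the composite null of \citet{block}. Any text that is independent of the key given $\theta$ is flagged with probability at most $\alpha$, whether it comes from a person, a rival LM or the clean model. Throughout, $\alpha\in(0,1/2)$.

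\subsection{Attacks and Text Quality}

The clean weights are drawn from a \emph{prior} $\pi$ known to all parties. It describes what can be inferred about them from public information. Our basic case is $\pi=\cN(\mu,\tau^2I)$, where $\mu$ may be thought of as a public base model. An \emph{attack} is any Markov kernel $Q(y\mid w)$ from released weights to texts. It knows the scheme, has unlimited computation, and chooses the prompts.

\begin{definition}
A \emph{quality criterion} is a family of Borel sets $G_y\subseteq\R^d$, $y\in\cY$. The text $y$ is \emph{good} if $\theta\in G_y$. For $\delta\in(0,1)$, the criterion is \emph{$\delta$-hard} if $\pi(G_y)\le\delta$ for all $y$. The \emph{removal probability} of an attack is
\[
\Pr\big(\theta\in G_y\ \text{ and }\ \rho(\theta,\xi,y)=0\big),\qquad \theta\sim\pi,\quad y\sim Q(\cdot\mid w).
\]
\end{definition}

A criterion might ask for low perplexity under the clean model, for a high grade from the clean model acting as a judge, or for agreement with it on most questions of an exam. Hardness says exactly that nobody without the model writes good text with probability above $\delta$. It cannot be dropped: an attack that ignores $w$ and outputs a fixed $y$ has removal probability at least $(1-\alpha)\pi(G_y)$.

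\paragraph{Additional Notation.}
We write $\Phi$ for the standard normal CDF, $\bPhi=1-\Phi$, and $z_q=\Phi^{-1}(1-q)$. Thus $z_q\sim\sqrt{2\log(1/q)}$ as $q\to0$. The standard Gaussian measure on $\R^d$ is $\gamma$. We set
\[
\vartheta=\arctan(\sigma/\tau),\qquad r=\cos\vartheta,\qquad s=\sin\vartheta .
\]
For the Gaussian watermark under the prior $\cN(\mu,\tau^2I)$, we use the standardized vectors
\begin{equation}\label{eq:white}
X=\frac{\theta-\mu}{\tau},\qquad Z=\frac{\xi}{\sigma},\qquad W=\frac{w-\mu}{\sqrt{\sigma^2+\tau^2}}=rX+sZ,\qquad Z'=sX-rZ .
\end{equation}
Both $(X,Z)$ and $(W,Z')$ have law $\gamma\otimes\gamma$, and $X=rW+sZ'$.

\section{Detection Scheme: $\gt$}\label{sec:scheme}

We keep the embedding of $\gm$ and change only the detector. A \emph{correlation test} computes a direction $v$ from $\theta$, $y$ and fresh randomness, and flags when
\begin{equation}\label{eq:stat}
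\frac{\ip{\xi}{v}}{\sigma\nrm{v}}\ge z_\alpha .
\end{equation}
If $v=0$, a fixed unit vector is used instead. $\gm$ takes $v=\nabla\log p_\theta(y)$.

A simple example shows why a different direction can withstand all attacks. Let $\pi=\cN(\mu,\tau^2I)$ and let $\log p_\theta(y)$ be concave in $\theta$, as in a linear softmax model. Evaluate the gradient at the base model, so that $v=\nabla\log p_\mu(y)$, and put $u=v/\nrm v$. Suppose $y$ is much likelier under $\theta$ than under $\mu$, say $\log(p_\theta(y)/p_\mu(y))\ge a\tau\nrm v>0$. Concavity gives $\ip Xu\ge a$, and so
\[
r\ip Zu=s\ip Xu-\ip{Z'}u\ \ge\ sa-\ip{Z'}u .
\]
The attacker sees only $W$, which is independent of $Z'$. Hence $\ip{Z'}u$ is standard normal however $y$ was chosen. The probability of producing such a text without being flagged is therefore at most $\Phi(rz_\alpha-sa)$.

Without concavity, one gradient is no longer enough for this argument. Let $U_y(\theta)$ be a score for the text $y$, such as $\log p_\theta(y)$. We average its gradient along a noisy path from the prior to $\theta$:
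\begin{equation}\label{eq:direction}
v_y(\theta)=\int_0^1\E\,\nabla U_y(\theta_t)\,dt,\qquad
\theta_t=\mu+t(\theta-\mu)+\tau\sqrt{1-t^2}\,\zeta,\quad \zeta\sim\gamma .
\end{equation}
Algorithm~\ref{alg:gradient} estimates this direction by sampling.

\begin{algorithm}[t]
\caption{$\gt.\mathsf{Gradient}$: Detecting from gradients}\label{alg:gradient}
\begin{algorithmic}[1]
\State \textbf{Input} weights $\theta$, key $\xi$, text $y$, parameters $\mu,\tau,\sigma$, level $\alpha$, sample size $m$.
\State \textbf{Sample} $t_j\sim\mathrm{Unif}[0,1)$ and $\zeta_j\sim\gamma$ independently for $j=1,\dots,m$.
\State \textbf{Evaluate} $\widehat v_y=\frac1m\sum_{j}\nabla U_y\big(\mu+t_j(\theta-\mu)+\tau(1-t_j^2)^{1/2}\zeta_j\big)$.
\State \textbf{Flag} $y$ if \eqref{eq:stat} holds with $v=\widehat v_y$.
\end{algorithmic}
\end{algorithm}

\paragraph{Practical Implementation.}
Generation is unchanged, and detection takes $m$ backward passes. The prior is used only to choose the direction. A wrong prior or a small $m$ can cost power, but it cannot raise the false positive rate.

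\subsection{Motivation}\label{sec:motivation}

Our results about Algorithm~\ref{alg:gradient}, and only those, use the following condition. It allows ReLU networks.

\begin{assumption}\label{ass:reg}
Each $U_y$ is locally Lipschitz, and $\nrm{\nabla U_y(\theta)}$ grows at most polynomially in $\nrm\theta$.
\end{assumption}

Define the \emph{advantage} of a text as $\Delta_y(\theta)=U_y(\theta)-\E_{\theta'\sim\pi}U_y(\theta')$. It measures how much better $y$ fits the true weights than a guess at them. Text written without the model has mean advantage zero. The direction \eqref{eq:direction} converts advantage into watermark signal at an exact rate.

\begin{proposition}\label{prop:identity}
Let $\pi=\cN(\mu,\tau^2I)$ and let Assumption~\ref{ass:reg} hold. For every attack on the Gaussian watermark,
\[
\E\big[\ip{\xi}{v_y(\theta)}\,\big|\,w,y\big]=\frac{\sigma^2}{\tau^2}\,\E\big[\Delta_y(\theta)\,\big|\,w,y\big].
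\]
\end{proposition}

No linearization is involved, and $\sigma$ need not be small. The proof is in Appendix~\ref{app:missing}.

To obtain tail bounds and to handle criteria with no smoothness, we use \emph{decoys}. A rare set $G_y$ has a neighborhood of much larger prior mass. So we can send each $\theta\in G_y$ to a nearby decoy $\theta'$ in such a way that decoys are far more plausible a priori than the points they replace. An attacker who is confident that its text is good must have seen weights $w$ that favor $\theta$ over $\theta'$ strongly enough to overturn these odds. The log-likelihood ratio of $w$ between the two is
\[
\frac{\ip{\xi}{\theta-\theta'}}{\sigma^2}+\frac{\nrm{\theta-\theta'}^2}{2\sigma^2}.
\]
Thus the attacker's evidence that the text is good is also the detector's evidence that it is watermarked, with direction $v=\theta-\theta'$.

\subsection{Theoretical Analysis}\label{sec:analysis}

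Validity follows as in \citet{block}: for fixed $\theta$, $y$ and $v$, the left side of \eqref{eq:stat} is standard normal.

\begin{proposition}\label{prop:level}
Every correlation test for the Gaussian watermark has level $\alpha$.
\end{proposition}

We now determine what the best detector can guarantee. Let $\beta^\star=\beta^\star(\alpha,\delta,\vartheta)$ be the solution $\beta\in(0,1)$ of
\begin{equation}\label{eq:betastar}
\E_{g\sim\cN(0,1)}\Big(\Phi\Big(\frac{g\cos\vartheta-z_\delta}{\sin\vartheta}\Big)-\beta\Big)_+=\alpha\delta .
\end{equation}
It exists and is unique, because the left side decreases continuously and strictly from $\delta$ to $0$.

\begin{theorem}[Unremovability]\label{thm:main}
Let $\pi=\cN(\mu,\tau^2I)$. For every $\delta$-hard criterion, the Gaussian watermark has a level-$\alpha$ detector against which every attack has removal probability at most $\beta^\star$. Moreover,
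\begin{equation}\label{eq:sandwich}
\frac12\,\Phi\Big(\frac{\tau z_{2\alpha}-\sigma z_\delta}{\sqrt{\sigma^2+\tau^2}}\Big)\ \le\ \beta^\star\ \le\ \Phi\Big(\frac{\tau z_{\alpha}-\sigma z_\delta}{\sqrt{\sigma^2+\tau^2}}\Big).
\end{equation}
\end{theorem}

One detector works against all attacks, and the bound involves neither $d$ nor $|\cY|$. For example, if $\sigma=\tau/10$, $\delta=e^{-2000}$ and $\alpha=10^{-3}$, then $\beta^\star<10^{-3}$. The proof, in Appendix~\ref{app:main}, obtains the detector by duality from Borell's noise stability inequality.

Every LM comes with a hard criterion. Let $\bar p(y)=\E_{\theta'\sim\pi}p_{\theta'}(y)$ be the best prediction of the model that public information allows. By Markov's inequality, the criterion $p_\theta(y)\ge e^K\bar p(y)$ is $e^{-K}$-hard.

\begin{corollary}\label{cor:lm}
Let $\pi=\cN(\mu,\tau^2I)$ and $K>0$. For every LM that is measurable in $\theta$, the Gaussian watermark has a level-$\alpha$ detector such that, for every attack,
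\[
\Pr\Big(\log\frac{p_\theta(y)}{\bar p(y)}\ge K\ \text{ and $y$ is not flagged}\Big)\le\beta^\star(\alpha,e^{-K},\vartheta).
\]
For fixed $\alpha$ and $\sigma/\tau$, the bound is $\exp\big(-(1+o(1))\frac{\sigma^2}{\sigma^2+\tau^2}K\big)$ as $K\to\infty$.
\end{corollary}

For a response sampled honestly from $p_w$, the mean of $\log(p_\theta(y)/\bar p(y))$ is $\mathrm{KL}(p_w\|\bar p)-\mathrm{KL}(p_w\|p_\theta)$. This is the model's lead over public knowledge minus the distortion caused by the watermark. For texts that keep a constant lead per token, the bound decays exponentially in their length.

Could another embedding do better? We measure the size of an edit by the angle between $\theta-\mu$ and $w-\mu$, counting $w=\mu$ as the largest possible angle. A sequence of structural watermarks, one for each dimension $d$, \emph{has angle at most $\vartheta$} if for every $\epsilon>0$ this angle exceeds $\vartheta+\epsilon$ with probability tending to zero. The Gaussian watermark with $\sigma=\tau\tan\vartheta$ is such a sequence.

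\begin{theorem}[Optimality]\label{thm:converse}
Fix $\alpha$, $\delta$ and $\vartheta$, and let the prior in dimension $d$ be $\cN(\mu,\tau^2I_d)$. For each $d$ there are a text space, a $\delta$-hard criterion and an attack with the following property. Against any sequence of structural watermarks of angle at most $\vartheta$, with any level-$\alpha$ detectors, the removal probability is at least $\beta^\star(\alpha,\delta,\vartheta)-o(1)$ as $d\to\infty$.
\end{theorem}

Thus $\beta^\star$ is the exact minimax value in high dimension, and Gaussian noise attains it. The lower bound, proved in Appendix~\ref{app:converse}, holds even for embeddings designed for the criterion. The same conclusion holds under a squared-error budget. Indeed, $\nrm{w-\theta}^2\le(s^2+o(1))\tau^2d$ with probability tending to one forces angle at most $\vartheta$, and the rescaled Gaussian watermark $\mu+r^2(\theta+\xi-\mu)$ meets this budget.

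\section{Stronger Attackers and Explicit Detectors}\label{sec:further}

Theorem~\ref{thm:main} concerns one released copy and a Gaussian prior, and its detector is not constructive. We now address these points.

\subsection{Does the Watermark Survive Collusion and Private Data?}\label{sec:collusion}

For a set $B$, let $B^\lambda$ be the set of points at distance less than $\lambda$ from $B$.

\begin{definition}
A prior $\pi$ is \emph{$\tau$-isoperimetric} if $\pi(B^\lambda)\ge\Phi(\Phi^{-1}(\pi(B))+\lambda/\tau)$ for all Borel $B$ and $\lambda>0$.
\end{definition}

Examples are $\tau$-Lipschitz images of a standard Gaussian, and densities $e^{-F}$ with $\nabla^2F\succeq\tau^{-2}I$ \citep{bakry}. The latter include the posterior of a linear softmax model with prior $\cN(\mu,\tau^2I)$, given any public corpus.

Now let the attacker hold $k$ copies $w_i=\theta+\xi_i$ with independent keys. It also holds private data $S$ that the detector never sees. Given $\theta$, the data are independent of the keys and have a positive density $q_\theta$. We say that $S$ has \emph{precision} $J$ if, for all $\theta,\theta'$ and $t>0$,
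\begin{equation}\label{eq:precision}
\E_{S\sim q_\theta}\big(q_\theta(S)/q_{\theta'}(S)\big)^t\le\exp\big(t(t+1)J\nrm{\theta-\theta'}^2/2\big).
\end{equation}
This is the R\'enyi condition used in concentrated differential privacy \citep{bunsteinke}. An independent estimate $S\sim\cN(\theta,J^{-1}I)$ of the weights has precision $J$. By Hoeffding's lemma, $n$ tokens of clean fine-tuning text have precision $n\ell^2$ if each logit is $\ell$-Lipschitz in $\theta$. An attack is now any kernel from $(w_1,\dots,w_k,S)$ to $\cY$.

\begin{theorem}\label{thm:collusion}
Let $\pi$ be $\tau$-isoperimetric and let the criterion be $\delta$-hard. Let $N=\sum_y\pi(G_y)$ be the expected number of good texts, let $\eta>0$, and suppose that
\[
\Gamma:=\frac{z_\delta}{\tau}-\frac{kz_\alpha}{\sigma}-\sqrt{2J\log(1+N/\eta)}>0 .
\]
There is a correlation test such that, for every attack with $k$ copies and private data of precision $J$,
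\[
\Pr\big(\text{$y$ is good and is flagged under none of }\xi_1,\dots,\xi_k\big)\le\eta+\exp\Big(-\frac{\Gamma^2}{2(\tau^{-2}+k\sigma^{-2}+J)}\Big).
\]
The same direction $v$ is used for all keys. If $J=0$, the term $\eta$ can be omitted.
\end{theorem}

For $k=1$ and $J=0$ the bound is $\exp(-(sz_\delta-rz_\alpha)^2/2)$, the Gaussian tail estimate of the upper bound in \eqref{eq:sandwich}. A user outside the coalition is flagged with probability $\alpha$. With constant miss probability, $\sigma\le\tau$ and no private data, tracing a colluder therefore needs $\log(1/\delta)$ only of order $k^2(\tau/\sigma)^2\log(1/\alpha)$. The proof is in Appendix~\ref{app:collusion}.

All of our upper bounds also tolerate $b$ bits of arbitrary advice, such as the answers to $b$ adaptive queries to the detector or to a true judge of quality. The bound grows by at most a factor $2^b$, since an attacker without the advice can guess it.

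\subsection{Can the Watermark Be Detected from Gradients?}\label{sec:gradient}

We measure the sensitivity of a text by the size of the gradients that Algorithm~\ref{alg:gradient} samples:
\[
\Lambda_y(\theta)=\sup_{0\le t<1}\big(\E\nrm{\nabla U_y(\theta_t)}^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:gradient}
Let $\pi=\cN(\mu,\tau^2I)$ and let Assumption~\ref{ass:reg} hold. Fix $\beta\in(0,1)$ and $\epsilon>0$. Put $V=2+k\tau^2/\sigma^2+J\tau^2$ and
\[
a=\frac{k\tau(z_\alpha+\epsilon)}{\sigma}+\tau\sqrt{2J\log(1+|\cY|/\beta)}+\sqrt{2V\log(1/\beta)}+\log(1/\beta).
\]
Run Algorithm~\ref{alg:gradient} with $m\ge\big(z_\alpha+\sqrt{2\log(k|\cY|/\beta)}\big)^2/(\beta\epsilon^2)$, using the same $\widehat v_y$ for all keys. Then for every $L>0$ and every attack with $k$ copies and private data of precision $J$,
\[
\Pr\big(\Delta_y(\theta)\ge a\tau L,\ \ \Lambda_y(\theta)\le L,\ \text{ and $y$ is flagged under none of }\xi_1,\dots,\xi_k\big)\le4\beta .
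\]
\end{theorem}

The theorem needs no concavity, no bound on second derivatives and no global Lipschitz constant. The algorithm does not need to know $L$. The number of backward passes is linear in the text length, through $\log|\cY|$, and is independent of $d$.

The threshold is also sharp in the worst case. Take $k=1$, $J=0$, small $\alpha$, and $1\ll\log(1/\beta)\ll\tau^2/\sigma^2$. Then $a$ is $(\tau/\sigma)(z_\alpha+z_\beta)$ to leading order. For linear scores with unit gradients and $L=1$, the first two conditions in the event define the half-space criterion used in Theorem~\ref{thm:converse}, with $z_\delta=a$. By \eqref{eq:sandwich}, no detector can then work with a smaller leading term. Theorem~\ref{thm:gradient} is proved in Appendix~\ref{app:gradient}.

\subsection{Can It Be Detected with a Black-Box Judge?}\label{sec:tree}

Suppose that we can only ask whether a given weight vector lies in $G_y$. A \emph{child} of a point $x\in\R^d$ is $rx+s\zeta$ for a fresh $\zeta\sim\gamma$. Under the null, $W$ is distributed as a child of $X$, given $X$ and the text. Under any attack, $X$ is distributed as a child of $W$, given $W$ and the text. Algorithm~\ref{alg:tree} decides which is the parent by checking whose descendants keep the text good for longer.

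\begin{algorithm}[t]
\caption{$\gt.\mathsf{Tree}$: Detecting with a black-box judge}\label{alg:tree}
\begin{algorithmic}[1]
\State \textbf{Input} weights $\theta$, key $\xi$, text $y$, parameters $\mu,\tau,\sigma$, integers $M\ge2$ and $n\ge1$.
\State \textbf{Grow} independent trees of depth $n$ from $X$ and from $W$, giving each node $M$ independent children.
\State \textbf{Mark} every node $x$ with $\mu+\tau x\in G_y$.
\State \textbf{Evaluate} $D_n(X)$ and $D_n(W)$, the greatest depth of a marked node in each tree ($-\infty$ if none).
\State \textbf{Flag} $y$ if $D_n(X)<D_n(W)<n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
Let $\pi=\cN(\mu,\tau^2I)$, let the criterion be $\delta$-hard, and let $(1+\sigma^2/\tau^2)^n\ge4\log|\cY|/\log(1/\delta)$. Algorithm~\ref{alg:tree} makes at most $4M^n$ queries and has level $1/(M+1)$. Against it, every attack on a single copy without private data has removal probability at most
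\[
\frac1{M+1}+2M^n\delta^{1/4}.
\]
\end{theorem}

Suppose $\sigma/\tau$ is fixed and $\log(1/\delta)$ is a fixed fraction of $\log|\cY|$. Then $n$ is a constant, the number of queries is polynomial in the inverse level, and the second term decays exponentially in the text length. The proof is in Appendix~\ref{app:tree}.

\section{Related Works}\label{sec:related}

\paragraph{Structural Watermarks.}
The embedding and the form of the statistic \eqref{eq:stat} are due to \citet{block}. They bound the power for linear softmax and strongly log-concave models, and analyze a variant under random token corruptions. MarkTune \citep{marktune} and OpenStamp \citep{openstamp} are later embeddings aimed at better empirical trade-offs.

The closest work is that of \citet{cgmr}, who add Gaussian noise to last-layer biases. The idea of basing the unremovability of an LM watermark on Gaussian uncertainty about the clean weights is theirs. They posit a posterior centered at the released weights, whereas we derive the posterior from a proper prior. Their guarantee for text assumes that the attacker alters only those biases, along with normalization and independence conditions, and they leave larger classes of attackers open. \citet{shekhar} give exact bounds on the evidence that survives a bounded change in the logits.

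\paragraph{Limits of Watermarking.}
\citet{sand} remove any watermark using a quality oracle and a rapidly mixing perturbation oracle. In our setting a quality oracle reveals information about $\theta$, so it counts as advice and there is no conflict. \citet{huang} find optimal statistical watermarks when the provider controls the sampler.

\paragraph{Media Watermarking and Fingerprinting.}
Gaussian watermarks go back to \citet{cox}. Their resistance to collusion was studied by \citet{kilian}, and the associated games were solved by \citet{cohen} and \citet{moulin}. In those games the attacker returns a signal close to the marked or original one under a prescribed distortion measure. Here it returns a text, related to the weights in an arbitrary way.

Proposition~\ref{prop:identity} is a relative of the fingerprinting lemmas and score attacks of \citet{tardos}, \citet{dwork} and \citet{cai}, which show that accurate estimators correlate with their inputs. Strong data processing gives the related bound $I(\xi;y\mid\theta)\ge(\sigma^2/\tau^2)I(\theta;y)$, and \citet{feldman} use this type of argument to prove that learners must memorize. That inequality by itself gives neither a detector for an unknown attack nor a small miss probability.

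\paragraph{Techniques.}
Lemma~\ref{lem:duality} is a measure-theoretic form of the graph orientation criterion of \citet{hakimi}. The direction \eqref{eq:direction} comes from the Ornstein--Uhlenbeck solution of Stein's equation \citep{nourdin} and resembles integrated gradients \citep{sundararajan}. The exchangeability argument for the level of Algorithm~\ref{alg:tree} is in the style of \citet{besag}.

\section{Discussion}\label{sec:discussion}

We showed that Gaussian weight noise marks every text that makes substantial use of what only the model knows. In the worst case over criteria and attacks, no structural watermark of the same size does better.

\paragraph{Advantages of $\gt$.}
The guarantees do not depend on a list of attacks. They cover quantization, pruning, distillation, self-paraphrasing and any composition of these. They require no change to the embedding or to generation.

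\paragraph{Limitations of $\gt$.}
First, power is averaged over a prior that the provider must know, and we have not tested whether real weights are well described by an isoperimetric one. Second, hardness must be measured against everything public. If only one layer is perturbed, the other layers count as public, and text that a public paraphraser could have written alone is not protected. Third, we do not promise that the watermarked model meets a given criterion. For a hard task with a single correct answer, our bounds say that the noise prevents anyone from finding it reliably. Fourth, optimality is minimax and measures distortion in weight space, so a tuned embedding may do better on a particular model. Finally, we report no experiments.

\paragraph{Future Directions.}
The cost of Algorithm~\ref{alg:tree} is exponential in $\tau^2/\sigma^2$, and we do not know whether a black-box detector can avoid this. It would also be useful to learn whether Algorithm~\ref{alg:gradient} recovers any of the power that \citet{gloaguen} found to be lost under fine-tuning.

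\appendix
\section{Theoretical Analysis}

We use three classical results. For $c\in(0,1)$, call a pair $(X,W)$ \emph{$c$-correlated} if $X\sim\gamma$ and $W=cX+\sqrt{1-c^2}\,\zeta$ with $\zeta\sim\gamma$ independent of $X$. Write $X_1,W_1$ for the first coordinates.
\begin{itemize}
\item \textbf{Noise stability} \citep{borell}. For a $c$-correlated pair and Borel sets $B,C$,
\[
\Pr(X\in B,\,W\in C)\le\Pr(X_1\ge z_{\gamma(B)},\,W_1\ge z_{\gamma(C)}).
\]
\item \textbf{Hypercontractivity} \citep[Chapter 11]{odonnell}. For a $c$-correlated pair and $p,q\ge1$ with $(p-1)(q-1)\ge c^2$, we have $\E f(X)g(W)\le\nrm f_{L^p(\gamma)}\nrm g_{L^q(\gamma)}$.
\item \textbf{Couplings} \citep{strassen}. Let $P,P'$ be probability measures on Polish spaces and let $\mathcal R$ be a closed relation between the spaces. If $P(B)\le P'(\mathcal R(B))$ for every Borel $B$, then some coupling of $P$ and $P'$ is supported on $\mathcal R$.
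\end{itemize}

\subsection{Missing Details from Section~\ref{sec:scheme}}\label{app:missing}

\begin{lemma}\label{lem:stein}
Let $u:\R^d\to\R$ be locally Lipschitz with a gradient of polynomial growth. With $x_t=tx+\sqrt{1-t^2}\,\zeta$ and $\zeta\sim\gamma$, define
\[
v(x)=\int_0^1\E\nabla u(x_t)\,dt,\qquad \Lambda(x)=\sup_{0\le t<1}\big(\E\nrm{\nabla u(x_t)}^2\big)^{1/2}.
\]
Then $v$ is $C^1$, its Jacobian $\nabla v$ is symmetric, and:
\begin{enumerate}
\item[(i)] $\ip x{v(x)}-\dv v(x)=u(x)-\int u\,d\gamma$;
\item[(ii)] $\nrm{v(x)}\le\Lambda(x)$ and $\nrm{\nabla v(x)}_F\le\Lambda(x)$, where $\nrm\cdot_F$ is the Frobenius norm;
\item[(iii)] $\nrm{v(x)-v(x')}\le\max\{\Lambda(x),\Lambda(x')\}\,\nrm{x-x'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_t(x)=\E\nabla u(x_t)$, $F_t(x)=\E u(x_t)$ and $c_t=t/\sqrt{1-t^2}$. Note that $\int_0^1c_t\,dt=1$. For $0<t<1$, differentiating the Gaussian density of $x_t$ gives
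\begin{equation}\label{eq:jac}
\nabla g_t(x)=c_t\,\E[\nabla u(x_t)\zeta^\top].
\end{equation}
This matrix is continuous in $x$, and it is symmetric because $g_t=\nabla F_t/t$. The coordinates of $\zeta$ are orthonormal in $L^2$, so Bessel's inequality gives $\nrm{\nabla g_t(x)}_F\le c_t\Lambda(x)$. Since $\Lambda$ is locally bounded, we may differentiate $v=\int_0^1g_t\,dt$ under the integral. This proves the regularity claims and, together with $\nrm{g_t}\le\Lambda$, part (ii).

For (i), dominated convergence and the trace of \eqref{eq:jac} give
\[
\partial_tF_t(x)=\E\ip{\nabla u(x_t)}{x-c_t\zeta}=\ip x{g_t(x)}-\dv g_t(x).
\]
Integrate over $t$, using $F_1=u$ and $F_0=\int u\,d\gamma$.

For (iii), let $f$ and $\tilde f$ be the densities of $x_t$ and $x'_t$, and put $b=c_t\nrm{x-x'}$. Then $\int(f^{1/2}-\tilde f^{1/2})^2=2(1-e^{-b^2/8})\le b^2/4$. By the Cauchy--Schwarz and Minkowski inequalities,
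\[
\nrm{g_t(x)-g_t(x')}\le\frac b2\Big(\int\nrm{\nabla u}^2(f^{1/2}+\tilde f^{1/2})^2\Big)^{1/2}\le\frac b2\big(\Lambda(x)+\Lambda(x')\big).
\]
Integrating over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Lemma~\ref{lem:stein}(i) with $u(x)=U_y(\mu+\tau x)$ reads
$\ip{\theta-\mu}{v_y}-\tau^2\dv v_y=\Delta_y$.
The text is independent of $\theta$ given $w$. So, given $(w,y)$, the density of $\theta$ is proportional to $\exp(-\nrm{\theta-\mu}^2/2\tau^2-\nrm{w-\theta}^2/2\sigma^2)$. Both $v_y$ and $\nabla v_y$ grow at most polynomially, so integration by parts gives
\[
\E\Big[\dv v_y-\frac{\ip{\theta-\mu}{v_y}}{\tau^2}+\frac{\ip{w-\theta}{v_y}}{\sigma^2}\,\Big|\,w,y\Big]=0 .
\]
Since $w-\theta=\xi$, the claim follows.
\end{proof}

\subsection{Power against All Attacks}\label{app:main}

Let $X,W,Z,Z'$ be as in \eqref{eq:white}. The level of a detector is a constraint conditional on $X$. Security against all attacks is a constraint conditional on $W$. The next lemma says when both can be met.

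\begin{lemma}\label{lem:duality}
Let $A$ be a Borel set. Suppose that for all Borel $B\subseteq A$ and $C\subseteq\R^d$,
\begin{equation}\label{eq:hall}
\Pr(X\in B,\,W\in C)\le\alpha\gamma(B)+\beta\gamma(C).
\end{equation}
Then there is a Borel function $\varphi(X,W)\in[0,1]$ such that, almost surely,
\[
\E[\varphi\mid X]\le\alpha\qquad\text{and}\qquad\E[\ind_A(X)(1-\varphi)\mid W]\le\beta .
\]
\end{lemma}

\begin{proof}
The functions $\varphi(X,W)$ with $0\le\varphi\le\ind_A(X)$ form a convex, weakly compact subset of $L^2$. Hence the pairs
\[
\big(\E[\varphi\mid X]-\alpha,\ \E[\ind_A(X)-\varphi\mid W]-\beta\big)
\]
form a convex, weakly compact subset of $L^2(\gamma)\times L^2(\gamma)$. We must show that it meets the closed convex cone of pairs of nonpositive functions. If it does not, strict separation gives $f,g\ge0$ in $L^2(\gamma)$ with
\[
\E\big[f(X)\varphi+g(W)(\ind_A(X)-\varphi)\big]>\alpha\E f(X)+\beta\E g(W)
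\]
for every such $\varphi$. Take $\varphi=\ind_A(X)\ind\{f(X)\le g(W)\}$. The left side becomes
\[
\E\big[\ind_A(X)\min\{f(X),g(W)\}\big]=\int_0^\infty\Pr\big(X\in A,\ f(X)>t,\ g(W)>t\big)\,dt .
\]
By \eqref{eq:hall} this is at most $\alpha\E f(X)+\beta\E g(W)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $b\in\R$, let
\[
H_b=\Pr(X_1\ge b\mid W_1)=\Phi\Big(\frac{rW_1-b}s\Big)=\Phi\Big(\frac{r^2(X_1-b)}s-sb+rZ_1\Big),
\]
and define
\begin{equation}\label{eq:Fb}
\Psi(b)=\frac{\E(H_b-\beta^\star)_+}{\bPhi(b)}=\E\big[(1-\beta^\star/H_b)_+\,\big|\,X_1\ge b\big].
\end{equation}
By \eqref{eq:betastar}, $\Psi(z_\delta)=\alpha$. Given $X_1\ge b$, the overshoot $X_1-b$ is independent of $Z_1$. Its tail $\bPhi(b+t)/\bPhi(b)$ is nonincreasing in $b$, because $\bPhi$ is log-concave. The last formula for $H_b$ then shows that $\Psi$ is nonincreasing. So $\Psi(b)\le\alpha$ for all $b\ge z_\delta$.

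\paragraph{Existence of the detector.}
Fix $y$ and let $A=\{x:\mu+\tau x\in G_y\}$, so that $\gamma(A)\le\delta$. Let $B\subseteq A$ and $C$ have positive measure, and put $b=z_{\gamma(B)}\ge z_\delta$ and $c=z_{\gamma(C)}$. By Borell's inequality,
\[
\Pr(X\in B,W\in C)-\beta^\star\gamma(C)\le\E\big[\ind\{W_1\ge c\}(H_b-\beta^\star)\big]\le\bPhi(b)\Psi(b)\le\alpha\gamma(B).
\]
Thus Lemma~\ref{lem:duality} applies with $\beta=\beta^\star$ and yields a function $\varphi_y$. Redefine $\varphi_y(x,\cdot)$ to be zero on the null set of $x$ where $\int\varphi_y(x,rx+sz)\gamma(dz)>\alpha$. The detector flags with probability $\varphi_y(X,W)$, and so has level $\alpha$. For any attack $Q$, conditioning on $W$ shows that the removal probability is
\[
\sum_y\E\big[Q(y\mid w)\,\ind\{\theta\in G_y\}(1-\varphi_y)\big]\le\beta^\star\sum_y\E\,Q(y\mid w)=\beta^\star .
\]

\paragraph{Bounds on $\beta^\star$.}
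Let $\bar\beta=\Phi(rz_\alpha-sz_\delta)$ and $E=\{H_{z_\delta}\ge\bar\beta\}$, an event determined by $W_1$. If $X_1\ge z_\delta$ and $Z_1<z_\alpha$, then $Z_1'>sz_\delta-rz_\alpha$. By the independence noted after \eqref{eq:white},
\[
\Pr(X_1\ge z_\delta,\,E)\le\Pr(X_1\ge z_\delta,\,Z_1\ge z_\alpha)+\Pr(Z'_1>sz_\delta-rz_\alpha,\,E)=\alpha\delta+\bar\beta\Pr(E).
\]
This says that $\E(H_{z_\delta}-\bar\beta)_+\le\alpha\delta$, so $\beta^\star\le\bar\beta$. For the lower bound, take $b=z_\delta$ in \eqref{eq:Fb} and restrict to the event $Z_1\ge z_{2\alpha}$. This gives
\[
\alpha\ge2\alpha\Big(1-\frac{\beta^\star}{\Phi(rz_{2\alpha}-sz_\delta)}\Big),
\]
which rearranges to the claim.
\end{proof}

\subsection{Optimality of Gaussian Noise}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
After shifting and scaling, assume $\mu=0$ and $\tau=1$. Identify texts with the points of $[-d,d]^d$ whose coordinates lie in $(\mathbb Z+\frac12)/d$. Let $[g]$ be the text nearest to $g\in\R^d$. The criterion is
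\[
G_y=\{\theta:\ip\theta y\ge z_\delta\nrm y\},
\]
so each $G_y$ has prior mass exactly $\delta$. Choose $c$ with $\Phi((rc-z_\delta)/s)=\beta^\star$. For an $r$-correlated pair, \eqref{eq:betastar} then reads
\begin{equation}\label{eq:orthant}
\Pr(X_1\ge z_\delta,\,W_1\ge c)=\alpha\delta+\beta^\star\,\bPhi(c).
\end{equation}
Write $\hat\theta=\theta/\nrm\theta$ and $\hat w=w/\nrm w$, with $\hat w$ a fixed unit vector if $w=0$. The attack draws $g\sim\gamma$ conditioned on the event $E=\{\ip{\hat w}g\ge c\}$ and outputs $y=[g]$.

Let $\Pr_0$ be the law under which $g\sim\gamma$ is instead independent of $(\theta,\xi)$, still with $y=[g]$. Since $\Pr_0(E\mid\theta,\xi)=\bPhi(c)$, the law under the attack is $\Pr_0(\cdot\mid E)$. Under $\Pr_0$ the key is independent of $(\theta,y)$, so $\Pr_0(\theta\in G_y,\,\rho=1)\le\alpha\delta$. The removal probability is therefore at least
\begin{equation}\label{eq:lower}
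\frac{\Pr_0(\theta\in G_y,\,E)-\alpha\delta}{\bPhi(c)} .
\end{equation}

Under $\Pr_0$ we have $\nrm{[g]-g}\to0$ and $\nrm\theta/\nrm{[g]}\to1$ in probability. Hence $\ip\theta y/\nrm y-\ip{\hat\theta}g\to0$ in probability. As $\ip{\hat\theta}g$ is standard normal,
\[
\Pr\nolimits_0(\theta\in G_y,\,E)=\Pr\nolimits_0\big(\ip{\hat\theta}g\ge z_\delta,\ \ip{\hat w}g\ge c\big)+o(1).
\]
Given $(\theta,w)$, the two inner products are jointly normal with unit variances and correlation $\ip{\hat\theta}{\hat w}$. For each $\epsilon>0$, this correlation is at least $r-\epsilon$ with probability tending to one. A bivariate normal upper orthant probability is continuous and nondecreasing in the correlation. So the last display is at least the quantity in \eqref{eq:orthant} minus $o(1)$. Substituting in \eqref{eq:lower} gives $\beta^\star-o(1)$.
\end{proof}

\subsection{Robustness to Collusion and Private Data}\label{app:collusion}

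A \emph{$(\lambda,\kappa)$-decoy kernel} for a set $G$ is a Markov kernel $T(\theta,d\theta')$, defined for $\theta\in G$, such that $\nrm{\theta-\theta'}\le\lambda$ almost surely and
\begin{equation}\label{eq:decoy}
\int_GT(\theta,B)\,\pi(d\theta)\le\kappa\,\pi(B)\qquad\text{for all Borel }B.
\end{equation}

\begin{lemma}\label{lem:decoy}
Suppose each $G_y$ has a $(\lambda,\kappa)$-decoy kernel $T_y$. Let $y$ be the output of an attack with $k$ copies and private data of precision $J$. If $\theta\in G_y$, draw $\theta'\sim T_y(\theta,\cdot)$ with fresh randomness. Let $N=\sum_y\pi(G_y)$, $\eta>0$ and $R=\sqrt{2J\log(1+N/\eta)}$. Then for every $z\ge0$,
\[
\Pr\Big(\theta\in G_y,\ \max_{i\le k}\ip{\xi_i}{\theta-\theta'}\le\sigma\lambda z\Big)\le\eta+\kappa e^{\omega},\qquad
\omega=\lambda\Big(\frac{kz}\sigma+R\Big)+\frac{\lambda^2}2\Big(\frac k{\sigma^2}+J\Big).
\]
If $J=0$, the term $\eta$ can be omitted.
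\end{lemma}

\begin{proof}
Let $f_\theta(o)$ be the density of the attacker's observation $o=(w_1,\dots,w_k,S)$ given $\theta$. On $\{\theta\in G_y\}$, the joint law of $(\theta,o,y,\theta')$ is
\[
\pi(d\theta)\,f_\theta(o)\,do\;Q(y\mid o)\,T_y(\theta,d\theta').
\]
Let $E$ be the event that $\log(q_\theta(S)/q_{\theta'}(S))>\lambda R+J\lambda^2/2$. Fix $\theta,\theta'$ at distance at most $\lambda$. If $J>0$, Markov's inequality and \eqref{eq:precision} with $t=R/(J\lambda)$ show that $E$ has $q_\theta$-probability at most $e^{-R^2/2J}=(1+N/\eta)^{-1}$. Bounding $Q$ by $1$ and summing over $y$ gives $\Pr(\theta\in G_y,\,E)\le N(1+N/\eta)^{-1}\le\eta$. If $J=0$, letting $t\to\infty$ in \eqref{eq:precision} shows that $E$ is null.

Since $w_i-\theta=\xi_i$, we have
\[
\log\frac{f_\theta(o)}{f_{\theta'}(o)}=\sum_{i\le k}\frac{2\ip{\xi_i}{\theta-\theta'}+\nrm{\theta-\theta'}^2}{2\sigma^2}+\log\frac{q_\theta(S)}{q_{\theta'}(S)} .
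\]
On the event in the statement and outside $E$, this is at most $\omega$. That part of the event therefore has probability at most
\[
e^\omega\sum_y\int_{G_y}\pi(d\theta)\int T_y(\theta,d\theta')\int f_{\theta'}(o)Q(y\mid o)\,do
\ \le\ \kappa e^\omega\int\pi(d\theta')\int f_{\theta'}(o)\sum_yQ(y\mid o)\,do ,
\]
where we used \eqref{eq:decoy}. The right side equals $\kappa e^\omega$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $\pi$ be $\tau$-isoperimetric and $\pi(G)\le\delta$. For every $\lambda>0$, the set $G$ has a $(\lambda,\kappa)$-decoy kernel with $\kappa=\exp(-\lambda z_\delta/\tau+\lambda^2/2\tau^2)$.
\end{lemma}

\begin{proof}
Put $h=\lambda/\tau$. If $B\subseteq G$ has mass $\bPhi(b)>0$, then $b\ge z_\delta$, and
\[
\pi(B^\lambda)\ge\bPhi(b-h)=\int_b^\infty e^{th-h^2/2}\,d\Phi(t)\ge\pi(B)/\kappa .
\]
In particular $\pi(G)\le\kappa$. Add an isolated point $\partial$ to $\R^d$. Let $P$ be the probability measure equal to $\pi(\cdot\cap G)/\kappa$ on $\R^d$, with its remaining mass on $\partial$. Relate each $\theta\in\R^d$ to the points within distance $\lambda$ of it, and relate $\partial$ to all of $\R^d$. This relation is closed.

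Strassen's condition for $P$ and $\pi$ is trivial for sets containing $\partial$. For any other set $B$, it follows from the display applied to $B\cap G$. Take the resulting coupling, discard the part starting at $\partial$, and multiply by $\kappa$. The first marginal of this measure is $\pi$ restricted to $G$, and its second marginal is at most $\kappa\pi$. Disintegrating it gives the kernel. On an exceptional null set of $\theta$ we put $\theta'=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collusion}]
Take the kernels of Lemma~\ref{lem:exist} with $\lambda=\Gamma/(\tau^{-2}+k\sigma^{-2}+J)$. The detector uses $v=\theta-\theta'$ when $\theta\in G_y$, and a fixed direction otherwise. If $y$ is good and no key flags it, then $\ip{\xi_i}{\theta-\theta'}\le\sigma\lambda z_\alpha$ for all $i$. By Lemma~\ref{lem:decoy}, this has probability at most
\[
\eta+\exp\Big(-\lambda\Gamma+\frac{\lambda^2}2\big(\tau^{-2}+k\sigma^{-2}+J\big)\Big),
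\]
which is the stated bound.
\end{proof}

\subsection{Power of the Gradient Detector}\label{app:gradient}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
Let $G_y=\{\theta:\Delta_y(\theta)\ge a\tau L,\ \Lambda_y(\theta)\le L\}$. This set is closed, since $\Lambda_y$ is a supremum of continuous functions.

\paragraph{A step against $v_y$ is a decoy.}
Fix $y$ and $h\in(0,1)$. Apply Lemma~\ref{lem:stein} to $u(x)=U_y(\mu+\tau x)/(\tau L)$, whose field is $v(x)=v_y(\mu+\tau x)/L$. On $A=\{x:\mu+\tau x\in G_y\}$ we have
\[
\ip xv-\dv v\ge a,\qquad\nrm v\le1,\qquad\nrm{\nabla v}_F\le1,
\]
and $v$ is $1$-Lipschitz on $A$. Hence the $C^1$ map $T(x)=x-hv(x)$ is injective on $A$.

At a point of $A$, the eigenvalues $\ell_j$ of the symmetric matrix $\nabla v$ satisfy $\sum_j\ell_j^2\le1$. The inequality $\log(1-t)\ge-t-t^2/(2(1-|t|))$ for $|t|<1$ gives
\[
\log\det\nabla T=\sum_j\log(1-h\ell_j)\ge-h\dv v-\frac{h^2}{2(1-h)} .
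\]
Let $\phi$ be the density of $\gamma$. It follows that, on $A$,
\[
\log\frac{\phi(T(x))\det\nabla T(x)}{\phi(x)}\ge h\big(\ip xv-\dv v\big)-\frac{h^2}2-\frac{h^2}{2(1-h)}\ge ha-\frac{h^2}{1-h}=:-\log\kappa .
\]
By injectivity and the area formula, every Borel set $B$ satisfies
\[
\gamma(B)\ge\int_A\ind_B(T(x))\,\phi(T(x))\det\nabla T(x)\,dx\ge\gamma(A\cap T^{-1}B)/\kappa .
\]
So $\theta'=\theta-\tau h\,v_y(\theta)/L$ defines a $(\tau h,\kappa)$-decoy kernel for $G_y$.

\paragraph{Power with the exact direction.}
Put $b=\log(1/\beta)$. Apply Lemma~\ref{lem:decoy} with $\eta=\beta$ and $z=z_\alpha+\epsilon$. Using $N\le|\cY|$ and the definition of $a$, we obtain
\begin{equation}\label{eq:exact}
\Pr\Big(\theta\in G_y,\ \max_i\ip{\xi_i}{v_y}\le\sigma L(z_\alpha+\epsilon)\Big)\le\beta+\exp\Big(-h\big(\sqrt{2Vb}+b\big)+\frac{h^2V}{2(1-h)}\Big).
\end{equation}
Choose $h=c/(1+c)$ with $c=\sqrt{2b/V}$. The exponent is then $(-2b-cb+b)/(1+c)=-b$, so the right side equals $2\beta$.

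\paragraph{Sampling error.}
Draw the samples $(t_j,\zeta_j)$ in advance, and put $e_{y'}=\widehat v_{y'}-v_{y'}(\theta)$ for every $y'\in\cY$. These vectors are independent of the keys. Let $R'=\sqrt{2\log(k|\cY|/\beta)}$. By a Gaussian tail bound and a union bound, with probability at least $1-\beta$,
\[
-\ip{\xi_i}{e_{y'}}\le\sigma R'\nrm{e_{y'}}\qquad\text{for all }i\le k\text{ and }y'\in\cY .
\]
The samples are also independent of $(\theta,y)$, so $\E[\nrm{e_y}^2\mid\theta,y]\le\Lambda_y(\theta)^2/m$. Hence the event that $\theta\in G_y$ and $\nrm{e_y}>L/\sqrt{m\beta}$ has probability at most $\beta$.

Outside these two exceptional events, suppose that $\theta\in G_y$ and no key flags $y$. Then for every $i$,
\[
\ip{\xi_i}{v_y}=\ip{\xi_i}{\widehat v_y}-\ip{\xi_i}{e_y}\le\sigma z_\alpha(L+\nrm{e_y})+\sigma R'\nrm{e_y}\le\sigma L(z_\alpha+\epsilon),
\]
by the choice of $m$. This is the event in \eqref{eq:exact}. The total probability is at most $4\beta$.
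\end{proof}

\subsection{Level and Power of the Black-Box Detector}\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The two trees have $2(1+M+\dots+M^n)\le4M^n$ nodes. For a root or a child of a root $x$, let $D_{n-1}(x)$ be the greatest $j\in\{0,\dots,n-1\}$ such that some node $j$ generations below $x$ is marked, or $-\infty$ if there is none. If $x'$ is a child of the root $x$, then
\begin{equation}\label{eq:child}
D_{n-1}(x')+1\le D_n(x).
\end{equation}
We use twice that a given one of $M+1$ i.i.d.\ variables is their strict maximum with probability at most $1/(M+1)$.

\paragraph{Level.}
Fix $\theta$ and $y$. Since $W=rX+sZ$, the values of $D_{n-1}$ at $W$ and at the $M$ children of $X$ are i.i.d. If $y$ is flagged, then $D_{n-1}(W)=D_n(W)>D_n(X)$. By \eqref{eq:child}, the value at $W$ is then the strict maximum. So the level is $1/(M+1)$.

\paragraph{Power.}
Condition on $(W,y)$. Since $X=rW+sZ'$ with $Z'$ independent of $(W,y)$, the values of $D_{n-1}$ at $X$ and at the $M$ children of $W$ are i.i.d. Suppose that $y$ is good and not flagged, and that neither tree has a marked node at depth $n$. Then $X$ is marked, so $D_n(X)\ge0$, and $D_{n-1}(X)=D_n(X)\ge D_n(W)$. By \eqref{eq:child}, the value at $X$ is the strict maximum. This has probability at most $1/(M+1)$.

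It remains to bound the probability that one of the $2M^n$ nodes at depth $n$ is marked. Such a node $X'$ is independent of $y$ given $W$, and the pair $(W,X')$ is $r^n$-correlated or $r^{n+1}$-correlated. Put $p=1+r^{2n}$ and $\bar Q_y=\E\,Q(y\mid w)$. Hypercontractivity with exponents $p$ and $2$, the bound $Q^p\le Q$, and H\"older's inequality give
\[
\Pr(X'\text{ is marked})=\sum_y\E\big[Q(y\mid w)\ind\{\mu+\tau X'\in G_y\}\big]\le\delta^{1/2}\sum_y\bar Q_y^{1/p}\le\delta^{1/2}|\cY|^{1-1/p}.
\]
Finally, $1-1/p\le r^{2n}=(1+\sigma^2/\tau^2)^{-n}$. The assumption on $n$ thus gives $|\cY|^{1-1/p}\le\delta^{-1/4}$. A union bound over the nodes at depth $n$ contributes $2M^n\delta^{1/4}$, which completes the proof.
\end{proof}

\end{document}
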